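\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\begin{center}
{\LARGE\bf Optimal dividends increase with the discount rate: comparison theorems for diffusions under constant and proportional transaction costs\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Paulsen (Stochastic Process. Appl. 122, 2012) found that when a dividend $\xi$ is worth $k\xi-K$ to the shareholders, the optimal policy for a diffusion can have two separate payment intervals, or fail to exist. We show that the solutions of this problem, however complicated, are totally ordered by the discount rate.

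Take any diffusion with Lipschitz coefficients and positive volatility, with no condition on the shape of the drift. Over all rates that give a finite value, the optimal dividend at each surplus level, with ties broken in a fixed way, is nondecreasing in the rate. The payment sets are the sublevel sets of one continuous function. The optimal surplus processes, when they exist, can all be cut out of one Brownian path in such a way that the ruin time is almost surely nonincreasing in the rate.

These results come from an oscillation theorem that bounds the number of times the solutions of two problems can cross. The ordering of policies extends to reinvestments that carry the same constant cost. It is special to affine costs: for a smooth net payout with bounded slope and economies of scale, any curvature at a profitable amount destroys it for some diffusion.
\end{abstract}

\section{Introduction and problem formulation}

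Let $W$ be a Brownian motion on a probability space with a complete, right continuous filtration $\{\mathcal F_t\}$. In the absence of dividends, the surplus of a company solves
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\geq0 .$$
Taking an amount $\xi$ out of the company gives its owners $k\xi-K$. Here $k>0$ accounts for proportional costs and $K>0$ is a constant cost.

\begin{definition}
An admissible strategy $\pi$ consists of stopping times $\tau_n\uparrow\infty$, strictly increasing as long as they are finite, and $\mathcal F_{\tau_n}$-measurable amounts $0<\xi_n\leq X^\pi_{\tau_n}$, where
$$X^\pi_t=x+\int_0^t\mu(X^\pi_u)du+\int_0^t\sigma(X^\pi_u)dW_u-\sum_{\tau_n<t}\xi_n .$$
\end{definition}

Ruin occurs at $\tau^\pi=\inf\{t:X^\pi_t<0\}$, the coefficients being extended as constants below zero. For a discount rate $\lambda>0$ and a running payoff $f$, put
$$V_\pi(x)=E_x\Big[\int_0^{\tau^\pi}e^{-\lambda t}f(X^\pi_t)dt+\sum_{\tau_n\leq\tau^\pi}e^{-\lambda\tau_n}(k\xi_n-K)\Big],\qquad V(x)=\sup_\pi V_\pi(x).$$
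We set $V_\pi(x)=-\infty$ if the negative contributions have infinite expectation. The dividend problem proper has $f=0$. A constant $f=\lambda c$ is equivalent to a penalty $c$ at ruin, and in harvesting models $f$ is the benefit from the standing stock. Write
$$Lg=\tfrac12\sigma^2g''+\mu g'-\lambda g .$$
Two assumptions are in force for every problem considered.
\begin{itemize}
\item[A1.] On $[0,\infty)$, $\mu$ and $\sigma$ are Lipschitz continuous, $\sigma>0$, and $f$ is continuous.
\item[A2.] $V$ is finite.
\end{itemize}
A2 holds if $f$ and $\mu(x)-\lambda x$ are bounded above, see Lemma 2.1.

For $f=0$ and constant coefficients a simple barrier strategy is optimal: at an upper level the surplus is reduced to a lower one \cite{JS}. Paulsen \cite{P07} treated $\mu'\leq\lambda$, and related results are in \cite{AL}. Bai and Paulsen \cite{BP10,BP12} went on to the shape condition
\begin{itemize}
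\item[S.] For some $x_\lambda\in[0,\infty)$, $\mu'>\lambda$ on $[0,x_\lambda)$ and $\mu'\leq\lambda$ on $[x_\lambda,\infty)$.
\end{itemize}
Already this leads to a long list of cases. In some of them the company is liquidated on one interval, kept going just above it, and pays again on a second interval. In others there is no optimal strategy. All of them satisfy A1 and A2. General characterizations of the value function are given in \cite{Eg,Ch}, strategies with many bands for L\'evy models in \cite{APP}, and exact conditions for a single barrier when $K=0$ in \cite{Sa}.

Such solutions raise the question of whether anything qualitative survives once the barrier structure is lost. Explicit formulas are of little help here, since a change of $\lambda$ can change the case, or make S fail. We consider three problems.

\medskip
{\bf Problem 1.} Assuming only A1 and A2, do less patient owners always take larger dividends, and is their company always ruined sooner?

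\medskip
{\bf Problem 2.} How does the solution depend on $k$ and $K$? Would the answer to Problem 1 be the same for other transaction costs?

\medskip
{\bf Problem 3.} What happens if the owners can also reinvest?
\medskip

The usual tool for such questions is supermodularity \cite{To}. Without constant costs it gives monotonicity in the discount rate, even in nonconcave growth models \cite{AMP}. A monotonicity result for a singular dividend problem is in \cite{FS}. That route requires the difference $D$ between the value functions of a patient and an impatient owner to be nondecreasing. With $K>0$ the required inequality is reversed across every payment: if the patient owner optimally pays from $x$ down to $y$, the impatient one can do the same, and so $D(x)\leq D(y)$.

The closest general results that we know are those of Quah and Strulovici \cite{QS} and of Dekel, Quah and Sinander \cite{DQS}. The former order the solutions of stopping problems, and of continuously controlled diffusions, by patience. The latter allow constant adjustment costs, and compare a decision with an initial optimum when the state moves only through the agent's own adjustments. For impulse control of diffusions, the sensitivity results known to us concern a single pair of barriers under shape conditions, see e.g.\ \cite{AL,FRT}.

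Section 3 answers both questions of Problem 1 in the affirmative, and describes the payment sets for all rates by one continuous function. Section 4 shows that there is no such ordering in $K$, bounds the number of reversals, and shows that the answer to Problem 1 depends on the costs being affine. Section 5 solves Problem 3 when both kinds of transaction have the same constant cost. The main tool is the oscillation theorem at the end of Section 2. Nothing is claimed for surplus processes with jumps or for finite horizons.

\section{Some preliminary results}

Proofs for this and the following sections are collected in the appendix. Define
$$\Delta(x)=\max_{0\leq y\leq x}\{V(y)+k(x-y)\}-V(x).$$
This is the gain from the best dividend at $x$ before the constant cost is deducted. The first three lemmas are of a standard kind, cf.\ \cite{Eg,Ch}. We prove them because we need them without growth conditions on $V$, and also when no optimal strategy exists.

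\begin{lemma}
$V$ is locally Lipschitz, $V(0)=0$ and $0\leq\Delta\leq K$. On $(0,\infty)$ we have $LV+f\leq0$ in the sense of measures, with equality where $\Delta<K$. Where $\Delta=K$, $V$ is differentiable and $V'=k$. If $f$ and $\mu(x)-\lambda x$ are bounded above, then A2 is automatic and $V(x)-kx$ is bounded.
\end{lemma}

\begin{definition}
The payment set, the target and the optimal dividend are
$$\cP=\{x:\Delta(x)=K\},\qquad T(x)=\max\{y\leq x:\Delta(y)=0\},\qquad \xi(x)=(x-T(x))1_{\cP}(x).$$
The strategy $\pi^*$ pays $\xi(x)$ whenever the surplus is at a point $x\in\cP$.
\end{definition}

The point $T(x)$ is the largest maximizer in the definition of $\Delta(x)$. So ties are broken by paying whenever this is optimal, and by paying the smallest optimal amount. No assumption is made on the number of components of $\cP$.

\begin{lemma}
\begin{itemize}
\item[(a)] If $\cP\cap[x,\infty)\neq\emptyset$, then $\pi^*$ is admissible and optimal for the initial surplus $x$.
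\item[(b)] If $f$ is nonnegative and nondecreasing, then so is $V$.
\item[(c)] Let $f=0$. Then $V$ is strictly increasing, and for $x>0$ the condition in (a) is necessary for an optimal strategy to exist. It holds for all $x$ if $\lambda>\limsup_{x\to\infty}\mu(x)/x$.
\end{itemize}
\end{lemma}

\begin{lemma}
For $\delta>0$, $V$ is also the value function of the problem with rate $\lambda+\delta$ and running payoff $f+\delta V$.
\end{lemma}

Now take two problems with the same diffusion and the same rate, and with data $(k_i,K_i,f_i)$, $i=1,2$. A subscript $i$ refers to problem $i$. Put
\begin{equation}
\Gamma=\frac{\Delta_2}{K_2}-\frac{\Delta_1}{K_1},\qquad h_i(x)=\frac{f_i(x)+k_i(\mu(x)-\lambda x)}{K_i}.\label{gam}
\end{equation}
The sign of $\Gamma$ tells which owner is closer to paying. It is positive on $\cP_2\setminus\cP_1$ and negative on $\cP_1\setminus\cP_2$. Define
$$\phi(x)=h_1(x)-h_2(x)\quad\mbox{for }x>0,\qquad\phi(0)=0 .$$
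The value at zero reflects that nothing is earned after ruin.

\begin{theorem}
Let $z_1<\dots<z_n$, and let $\eps_1,\dots,\eps_n$ be alternating signs with $\eps_j\Gamma(z_j)>0$ for all $j$. Then there are points $0\leq p_0<p_1<\dots<p_n$ such that
$$\eps_j\big(\phi(p_j)-\phi(p_{j-1})\big)>0,\qquad j=1,\dots,n .$$
\end{theorem}

Thus $\Gamma$ changes sign no more often than the explicit function $\phi$ changes direction. For linear equations, statements of this type go back to Sturm and are known as variation diminishing properties \cite{Ka}. Here the dependence of $\Delta$ on the data is nonlinear, and the constraint $\Delta\leq K$ is nonlocal.

\section{Solution of Problem 1}

In this section the diffusion, $k$ and $K$ are fixed. We compare two problems with data $(\lambda_1,f_1)$ and $(\lambda_2,f_2)$ under the following condition.
\begin{itemize}
\item[C.] $\lambda_1\leq\lambda_2$, and $f_1-f_2$ is nonnegative and nondecreasing. If $\lambda_1<\lambda_2$, then $f_1$ is also nonnegative and nondecreasing.
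\end{itemize}
The main example is $f_1=f_2=0$ and $\lambda_1<\lambda_2$. Another is a common rate and a larger penalty at ruin in the first problem. For a common rate, $f_1$ and $f_2$ may themselves have any shape.

\begin{theorem}
Under C, $\Delta_1\leq\Delta_2$ on $[0,\infty)$. Consequently
$$\cP_1\subset\cP_2,\qquad T_1(x)\geq T_2(x),\qquad\xi_1(x)\leq\xi_2(x),\qquad x\geq0 .$$
\end{theorem}

Note that the dividends are compared at the same surplus level.

For the next result let $f=0$, and let $I$ be the set of rates for which A2 holds. Showing the rate as a subscript, define
$$\Lambda(x)=\inf\{\lambda\in I:x\in\cP_\lambda\},\qquad\inf\emptyset=\infty .$$

\begin{theorem}
Let $f=0$. Then $I$ is a half-line, and for $\lambda_1<\lambda_2$ in $I$ the set $\cP_{\lambda_1}$ lies in the interior of $\cP_{\lambda_2}$. The function $\Lambda:[0,\infty)\to[0,\infty]$ is continuous, and
$$\cP_\lambda=\{x:\Lambda(x)\leq\lambda\}\qquad\mbox{for every }\lambda\in I .$$
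\end{theorem}

So $\Lambda(x)$ is an internal rate of return on waiting, in the spirit of the Gittins index \cite{Gi}. Every owner pays exactly where it does not exceed his own rate. By continuity, any payment under $\pi^*$ after time zero takes place at a level where $\Lambda=\lambda$. Hence, if the diffusion and the costs are known, one such payment reveals the discount rate. By Lemma 2.2, an optimal strategy exists at $x>0$ if and only if $\Lambda(y)\leq\lambda$ for some $y\geq x$.

For the two-level strategies of \cite{BP12}, in the notation used there, $\cP=[\bar u^*,\tilde u_1]\cup[\tilde u_3,\infty)$. Any increase of $\lambda$ puts all three endpoints in the interior of the payment set, and a level at which the company is liquidated remains one. This is true whether or not S holds at the new rate.

We turn to the ruin time. Driving two companies by the same $W$ does not keep them ordered, since the one that is ahead can jump below the other. We use a different coupling. Let
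$$s(x)=\int_0^x\exp\Big(-\int_0^y\frac{2\mu(z)}{\sigma^2(z)}dz\Big)dy$$
be the scale function. Let $B$ be a Brownian motion started at $s(x)$, and let $\zeta$ be its hitting time of zero. For a given problem, delete every time $t<\zeta$ for which
\begin{equation}
B_u=s(z)\quad\mbox{and}\quad\min_{[u,t]}B>s(T(z))\qquad\mbox{for some }u\leq t\mbox{ and }z\in\cP.\label{del}
\end{equation}
Call the remaining subset of $[0,\zeta)$ $\cA$, and introduce the clock
$$U(t)=\int_{\cA\cap[0,t]}(\sigma s')^{-2}\big(s^{-1}(B_u)\big)du .$$

\begin{theorem}
Fix $x>0$ and consider the problems for which $\cP\cap[x,\infty)\neq\emptyset$.
\begin{itemize}
\item[(a)] The process defined by $X_{U(t)+}=s^{-1}(B_t)$, $t\in\cA$, has the law of the surplus under $\pi^*$ up to ruin. Its ruin time is $U(\zeta)$.
\item[(b)] Almost surely, $\cA_2\subset\cA_1$ simultaneously for all pairs that satisfy C.
\end{itemize}
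In this coupling the second company therefore spends no more time than the first in any Borel set of surplus levels, and it is ruined no later. In particular,
$$P_x(\tau^{\pi_1^*}\leq t)\leq P_x(\tau^{\pi_2^*}\leq t)\qquad\mbox{for all }t\geq0 .$$
\end{theorem}

The life of the impatient company is thus the life of the patient one with some time intervals removed. When $f=0$, the theorem covers every rate for which an optimal strategy exists at $x$.

\section{Solution of Problem 2}

Throughout this section $f=0$. One might expect a higher constant cost to shrink the payment set. This is false, but Theorem 2.1 limits the ways in which it can fail.

\begin{theorem}
In (a) and (b), take two problems with the same diffusion and rate and with $K_1/k_1<K_2/k_2$, and let $\Gamma$ be as in (\ref{gam}).
\begin{itemize}
\item[(a)] If $(0,\infty)$ splits into $N$ intervals on each of which $\mu(x)-\lambda x$ is monotone, then $\Gamma$ changes sign at most $N$ times.
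\item[(b)] Under S there is an interval $J$, possibly empty, with $\Gamma\geq0$ on $J$ and $\Gamma\leq0$ elsewhere. In particular $\cP_1\cap J\subset\cP_2$ and $\cP_2\setminus J\subset\cP_1$.
\item[(c)] Let $k=1$. There are a diffusion, a rate and a level $x$ such that $x\in\cP$ for $K=2$, while $x\notin\cP$ for $K=1/4$ and for $K=11$.
\end{itemize}
\end{theorem}

Next replace $k\xi-K$ by a general net payout $r(\xi)$. We assume that
\begin{equation}
r\in C^2[0,\infty),\qquad r(0)<0,\qquad r'\mbox{ is bounded},\qquad \xi r'(\xi)>r(\xi)\ \mbox{ for all }\xi.\label{r}
\end{equation}
The last condition says that the net payout per unit, $r(\xi)/\xi$, has a positive derivative. The function $k\xi-K$ satisfies (\ref{r}). A dividend $\xi>0$ is called optimal at $x$ if $V(x)=V(x-\xi)+r(\xi)$.

\begin{theorem}
Let $r$ satisfy (\ref{r}), and suppose that $r(\xi_0)>0$ and $r''(\xi_0)\neq0$ for some $\xi_0$. Then there are a diffusion satisfying A1, rates $\lambda_1<\lambda_2$ satisfying A2, and a level $x$ with the following property. At the rate $\lambda_1$ some dividend is optimal at $x$. At the rate $\lambda_2$, either no dividend is optimal at $x$, or each optimal one is strictly smaller than each optimal one for $\lambda_1$.
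\end{theorem}

So within the class (\ref{r}), optimal dividends can be monotone in the rate for all diffusions only if $r$ is affine where it is positive. An arbitrarily slight progression in the tax rate, or an arbitrarily slight quantity discount, is enough to break the ordering.

\section{Solution of Problem 3}

We now allow $\xi_n<0$, as in \cite{P08}. Raising the surplus by an amount $\eta$ costs the owners $\kappa\eta+K$, where $k<\kappa<\infty$ and $K$ is the same as for dividends. Reinvesting when the surplus reaches zero is permitted but not compulsory. With $V$ the value function of this problem, put $\Delta^-=\Delta$ and
$$\Delta^+(x)=\sup_{y\geq x}\{V(y)-\kappa(y-x)\}-V(x).$$
We strengthen A2 to
\begin{itemize}
\item[A2$'$.] $V$ is finite and $V(y)-\kappa y\to-\infty$ as $y\to\infty$.
\end{itemize}
Again it suffices that $f$ and $\mu(x)-\lambda x$ are bounded above.

Both $\Delta^-(x)$ and $\Delta^+(x)$ lie in $[0,K]$, and at most one of them equals $K$. If one does, let $Y(x)$ be the corresponding maximizer nearest to $x$. Otherwise let $Y(x)=x$. Moving the surplus from $x$ to $Y(x)$ whenever the two differ is an optimal strategy, provided the initial surplus does not exceed some point where $\Delta^-=K$.

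\begin{theorem}
Take two problems with the same diffusion and the same $k$, $\kappa$ and $K$, satisfying A1, A2$'$ and C. Then $Y_1(x)\geq Y_2(x)$ for all $x\geq0$.
\end{theorem}

At every surplus level, the more patient owner thus pays out no more and reinvests no less.

\appendix
\section{Appendix: Proofs}

For continuous $u$ and $h$, the inequality $Lu+h\leq0$ on an open interval means that $u$ is locally a difference of convex functions there and that $Lu+h$ is a nonpositive measure. Let $\varphi$ and $\psi$ be positive solutions of $Lg=0$ with $(\psi/\varphi)'>0$, and let $Lu_h+h=0$. The inequality holds if and only if $(u-u_h)/\varphi$ is a concave function of $\psi/\varphi$, cf.\ \cite{DK}. We call this function the transform of $u$.

Two consequences will be used often. First, $u'(x-)\geq u'(x+)$, so $u$ is differentiable at any point where a straight line touches it from below. Second,
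\begin{equation}
Lu+h\leq0\mbox{ near a local minimum }q\mbox{ of }u\quad\Longrightarrow\quad h(q)\leq\lambda u(q).\label{min}
\end{equation}
Otherwise $u$ would be a strictly concave function of the scale $s$ near $q$.

Lemmas A.1, A.2, 2.2(b) and 2.3 are also needed with reinvestments. We therefore let $k<\kappa\leq\infty$, where $\kappa=\infty$ is the model of Section 1, and put
$$\rho(x,y)=k(x-y)^+-\kappa(y-x)^+,\qquad M_bu(x)=\sup_{0\leq y\leq b}\{u(y)+\rho(x,y)\}-K,\qquad M=M_\infty .$$
Then
\begin{equation}
\rho(x,z)+\rho(z,y)\leq\rho(x,y),\quad\mbox{with equality if $z$ lies between $x$ and $y$.}\label{tri}
\end{equation}
If $u$ is continuous and $u\geq M_bu$, then $M_bu$ is continuous and strictly increasing. Call $x$ an action point if $u(x)=M_bu(x)$, and call any maximizer $y$ in $M_bu(x)$ a target of $x$. By (\ref{tri}), a target satisfies $u(y)=M_bu(y)+K$, so it is never an action point.

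\begin{lemma}
Let $u$ be locally Lipschitz and bounded below on $[0,\infty)$, with $u(0)\geq0$, $u\geq Mu$ and $Lu+f\leq0$. Then $V_\pi\leq u$ for all $\pi$. If $V_\pi(x)=u(x)$, then almost surely $\pi$ intervenes only at action points.
\end{lemma}

{\sl Proof.} Let $Z_t$ be the discounted payoff collected in $[0,t\wedge\tau^\pi]$ plus $e^{-\lambda(t\wedge\tau^\pi)}u(X^\pi_{(t\wedge\tau^\pi)+})$. By the It\^o--Tanaka formula, $Z_t=u(x)+N_t-C_t$. Here $N$ is a continuous local martingale, and $C$ is nonnegative and nondecreasing with a jump of at least $e^{-\lambda\tau_n}(u-Mu)(X^\pi_{\tau_n})$ at $\tau_n$. If $V_\pi(x)>-\infty$, then $Z$, and hence $N$, is bounded below by an integrable variable. So $N$ is a supermartingale, and Fatou's lemma gives $V_\pi(x)+E_xC_\infty\leq u(x)$.

\medskip
We say that a continuous function $u$ on $[0,b]$ solves $(Q_b)$ if $u\geq M_bu$, if $Lu+f\leq0$ on $(0,b)$ with equality off the action points, and if
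$$u(0)=\max\{0,M_bu(0)\},\qquad u(b)=M_bu(b).$$

\begin{lemma}
\begin{itemize}
\item[(a)] If $u$ solves $(Q_b)$, then $u=V_\pi$ on $[0,b]$, where $\pi$ moves the surplus from each action point to its nearest target.
\item[(b)] There are solutions $V^b$ of $(Q_b)$ that increase to $V$, locally uniformly, as $b\to\infty$. Moreover, $V$ is locally Lipschitz.
\end{itemize}
\end{lemma}

{\sl Proof.} (a) The action points and the targets lie in disjoint compact sets. Hence the conditional expectations of $e^{-\lambda(\tau_{n+1}-\tau_n)}$ are bounded by a constant less than one. So $E_x\sum e^{-\lambda\tau_n}<\infty$ and $\pi$ is admissible. The surplus stays in $[0,b]$, and ruin can occur only if $u(0)=0$. In the proof of Lemma A.1 we now have $C=0$, and $Z$ is dominated by an integrable variable. The claim follows.

(b) Let $\mathcal S_b$ be the set of continuous $u$ on $[0,b]$ with $u(0)\geq0$, $u\geq M_bu$ and $Lu+f\leq0$. It contains $kx+c$ for large $c$, and all its members satisfy $u(x)\geq kx-K$. Let $V^b$ be their infimum. Its transform is concave and upper semicontinuous on a compact interval, hence continuous, and so $V^b\in\mathcal S_b$.

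Near a point where $V^b>M_bV^b$ we can replace the transform by a short chord without leaving $\mathcal S_b$. By minimality it is affine there. If a boundary condition failed, we could similarly lower the transform near that endpoint by subtracting a small convex ramp. Thus $V^b$ solves $(Q_b)$, and $V^b\leq V$ by (a). For $b'>b$, members of $\mathcal S_{b'}$ restrict to members of $\mathcal S_b$, so $V^b$ increases with $b$.

For $x\leq c\leq b$ we have $-K\leq V^b(x)\leq V(c)+K$. By concavity of the transform, the slopes of $V^b$ are bounded on compact subsets of $(0,\infty)$, uniformly in large $b$. To bound the slope at zero, note that at an interior action point with target $y$, the function $V^b(y)+\rho(\cdot,y)-K$ touches $V^b$ from below. The slope there is $k$, or $\kappa$ if $\kappa<\infty$. This settles the case where action points accumulate at zero. Otherwise $V^b$ solves $LV^b+f=0$ from zero to the first action point in $(0,1]$, or to $1$ if there is none. Its value and slope at that end are bounded, and hence so is its slope at zero.

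So the $V^b$ converge locally uniformly to a locally Lipschitz function $\bar V\leq V$. The limit satisfies the hypotheses of Lemma A.1, and therefore $\bar V=V$.

\pf{Lemma 2.1} By Lemma A.2, $M_bV^b\uparrow MV$, $V\geq MV$, $V(0)=\max\{0,MV(0)\}$ and $LV+f\leq0$. Near a point where $V>MV$ we have $V^b>M_bV^b$ for all large $b$, so the equation passes to the limit. The slope at action points is found as in the last proof. For $\kappa=\infty$ we have $\Delta=MV+K-V$ and $MV(0)=V(0)-K$, which gives the first assertions. For the last one, apply Lemma A.1 to $kx+c$ with $c$ large, and use $V(x)\geq kx-K$.

\pf{Lemma 2.2} For (a), take $b\in\cP$ with $b\geq x$. The restriction of $V$ to $[0,b]$ solves $(Q_b)$, so Lemma A.2(a) applies.

For (b), doing nothing shows that $V\geq0$. Suppose that $V(x)<V(p)=\max_{[0,x]}V$ with $p<x$. Since $MV(p)<MV(x)\leq V(x)$, $p$ is not an action point. Since $V(p)>0$, it follows that $p>0$. Now (\ref{min}), applied to $-V$, gives $\lambda V(p)\leq f(p)$. As $V$ tends to infinity, its minimum over $[p,\infty)$ is attained at some $q>p$. Then $f(q)\leq\lambda V(q)<\lambda V(p)\leq f(p)$, a contradiction.

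For (c), note that $V>0$ on $(0,\infty)$. An open interval on which $V$ is constant contains no point of $\cP$, and $LV=0$ would force $V=0$ on it. So $V$ is strictly increasing.

Suppose that $\cP\cap[x,\infty)=\emptyset$. Let $a=\max(\cP\cup\{0\})<x$, and let $H$ be the hitting time of $a$. By Lemma A.1 an optimal strategy pays nothing before $H$. The same lemma, applied from time $H$, bounds its value by $V(a)<V(x)$. So no optimal strategy exists.

Suppose in addition that $\mu(y)\leq\lambda_0(y+c)$ for all $y$, with $0<\lambda_0<\lambda$ and $c>0$. Then $V$ grows linearly, so $e^{-\lambda(t\wedge H)}V(X_{t\wedge H})$ is a martingale. Also $E_x[X_t;t<H]\leq(x+c)e^{\lambda_0t}$. Letting $t\to\infty$ gives $V(x)\leq V(a)$, a contradiction.

\pf{Lemma 2.3} By Lemma A.1 the value of the new problem is at most $V$. The function $V^b$ also solves $(Q_b)$ for the rate $\lambda+\delta$ and the payoff $f+\delta V^b\leq f+\delta V$. By Lemma A.2(a) the new value is therefore at least $V^b$. Let $b\to\infty$.

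\medskip
The next lemma is the key to Theorem 2.1. It concerns arbitrary continuous functions, and it finds extrema of their difference at points where the constraint is not binding.

\begin{lemma}
Let $w_1,w_2$ be continuous on $[0,b]$, put $m_i(x)=\max_{[0,x]}w_i$, and assume that $d_i=m_i-w_i\leq1$. Let $D=w_1-w_2$ and $\Gamma=d_2-d_1$.
\begin{itemize}
\item[(a)] If $d_2(q)=1$ and $y$ maximizes $w_2$ on $[0,q]$, then $y<q$ and $D(y)\leq D(q)$.
\item[(b)] Let $\Gamma(z)<0$, and let $a$ be the last zero of $\Gamma$ before $z$. Then $D<D(a)$ on $(a,z]$.
\item[(c)] In the situation of (b), let $z\leq c\leq b$, and let $q$ be the smallest minimizer of $D$ on $[a,c]$. Then $q>a$ and $d_2(q)<1$.
\end{itemize}
\end{lemma}

{\sl Proof.} Part (a) holds because $w_2(y)-w_2(q)=1\geq w_1(y)-w_1(q)$.

Put $\nu=m_1-m_2$, so that $D=\Gamma+\nu$. The point $a$ exists since $\Gamma(0)=0$. On $(a,z]$ we have $d_1>0$, so $m_1$ is constant and $\nu$ is nonincreasing on $[a,z]$. Hence $D<\nu\leq\nu(a)=D(a)$ on $(a,z]$. This proves (b), and also that $q>a$.

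Suppose that $d_2(q)=1$, and take $y$ as in (a). Since $q$ is the smallest minimizer, $y<a$. So $m_2$ is constant and $\nu$ is nondecreasing on $[a,q]$. Also $\Gamma(q)\geq0$, which forces $q>z$. But then
$$D(q)\geq\nu(q)\geq\nu(z)>D(z),$$
contradicting the choice of $q$.

\pf{Theorem 2.1} Let $w_i=(V_i^b-k_ix)/K_i$, and use the notation of Lemma A.3. By Lemma A.2 we can fix $b>z_n$ so large that $\eps_j\Gamma(z_j)>0$ holds with $\Gamma=d_2-d_1$. We have $w_i(0)=0$ and $d_i(b)=1$. Moreover $Lw_i+h_i\leq0$, with equality where $d_i<1$. Exchanging the two problems changes the signs of $D$, $\Gamma$ and $\phi$, so Lemma A.3 applies for either sign of $\Gamma(z_j)$.

Let $a_j$ be the last zero of $\Gamma$ before $z_j$. Put $a_0=0$, $\eps_0=-\eps_1$ and $z_{n+1}=b$. For $j=0,\dots,n$, let $p_j$ be the smallest maximizer of $\eps_jD$ on $[a_j,z_{j+1}]$. By Lemma A.3(b), for $j=1,\dots,n$,
\begin{equation}
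p_{j-1}\leq a_j<p_j\qquad\mbox{and}\qquad\eps_jD(p_{j-1})\leq\eps_jD(a_j)<\eps_jD(p_j).\label{o1}
\end{equation}
We claim that
\begin{equation}
\eps_j\phi(p_j)\geq\lambda\eps_jD(p_j),\qquad j=0,\dots,n.\label{o2}
\end{equation}
If $p_j=0$, both sides vanish. Otherwise assume by symmetry that $\eps_j=-1$. Then $d_2(p_j)<1$, by Lemma A.3(c) if $j\geq1$ and by Lemma A.3(a) if $j=0$. In particular $p_j<b$, so by (\ref{o1}) $p_j$ is an interior point of $[a_j,z_{j+1}]$. Near $p_j$ we have $Lw_2+h_2=0$, and hence $LD+\phi\leq0$. Now (\ref{min}) gives (\ref{o2}).

Since $\eps_{j-1}=-\eps_j$, (\ref{o1}) and (\ref{o2}) yield
$$\eps_j\phi(p_j)\geq\lambda\eps_jD(p_j)>\lambda\eps_jD(p_{j-1})\geq\eps_j\phi(p_{j-1}).$$

\pf{Theorem 3.1} Let $\delta=\lambda_2-\lambda_1$. By Lemma 2.3 we may regard $V_1$ as the value function for the rate $\lambda_2$ and the payoff $f_1+\delta V_1$. Then $\phi=(f_1-f_2+\delta V_1)/K$ on $(0,\infty)$. By C and Lemma 2.2(b), $\phi$ is nondecreasing on $[0,\infty)$. Theorem 2.1 with $n=1$ and $\eps_1=-1$ shows that $\Gamma$ is nowhere negative. Hence $\{\Delta_1=K\}\subset\{\Delta_2=K\}$ and $\{\Delta_2=0\}\subset\{\Delta_1=0\}$, and the other statements follow.

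\pf{Theorem 3.2} All large rates belong to $I$ by Lemma 2.1. If $\lambda\in I$ and $\lambda'>\lambda$, then Lemma A.1 gives $V_{\lambda'}\leq V_\lambda$. So $I$ is a half-line.

Let $\lambda_1<\lambda_2$ in $I$, and put $\delta=\lambda_2-\lambda_1$ and $D=V_1-V_2$. Let $L$ be the operator for the rate $\lambda_2$. Then
\begin{equation}
LD+\delta V_1\geq0\ \mbox{ off }\cP_1,\qquad LD+\delta V_1\leq0\ \mbox{ off }\cP_2.\label{s1}
\end{equation}
Fix $x\in\cP_1\subset\cP_2$, and let $p$ be the smallest maximizer of $D$ on $[0,x]$. Since $D(T_1(y))\geq D(y)$ for $y\in\cP_1$, we have $p\notin\cP_1$, so $p<x$. By (\ref{min}), or trivially if $p=0$,
\begin{equation}
\lambda_2D(x)\leq\lambda_2D(p)\leq\delta V_1(p)<\delta V_1(x).\label{s2}
\end{equation}
Equivalently, $\lambda_1V_1(x)<\lambda_2V_2(x)$.

Near $x$ both $\Delta_i$ are positive, so both $MV_i$ are affine with slope $k$. Applying (\ref{min}) at the rate $\lambda_1$ to $V_1-MV_1$ gives $k\mu(x)\leq\lambda_1V_1(x)$. We can therefore choose an open interval $J\ni x$ on which the $MV_i$ are affine, $k\mu<\lambda_2MV_2$ and $\lambda_2D<\delta V_1$.

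The function $u=V_2-MV_2\geq0$ vanishes at $x$. Where it is positive in $J$ it satisfies $Lu>0$, so it has no positive local maximum in $J$. If $x$ is not an interior point of $\cP_2$, it follows that $u>0$ on one whole side of $x$ in $J$. On that side, (\ref{s1}) shows that $D$ is a strictly concave function of $s$. Since $D'(x)=k-k=0$, we get $D<D(x)$ there. But $D-D(x)=\Delta_2-\Delta_1\geq0$ on $J$. This contradiction shows that $x$ is interior to $\cP_2$.

Next let $\lambda'\downarrow\lambda\in I$. The performance of a fixed strategy with finite performance at the rate $\lambda$ converges by dominated convergence. Hence $V_{\lambda'}\uparrow V_\lambda$, locally uniformly by Dini's theorem, and $\Delta_{\lambda'}\to\Delta_\lambda$. Together with Theorem 3.1 this gives
$$\cP_\lambda=\bigcap_{\lambda'>\lambda}\cP_{\lambda'}=\{\Lambda\leq\lambda\}.$$
These sets are closed, so $\Lambda$ is lower semicontinuous. If $\Lambda(x)<\lambda$, choose $\Lambda(x)<\lambda_1<\lambda_2<\lambda$. Then $x$ is interior to $\cP_{\lambda_2}$, so $\Lambda<\lambda$ near $x$. Thus $\Lambda$ is also upper semicontinuous.

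\pf{Theorem 3.3} Put $\beta_0=0$. Let $\alpha_n$ be the first time $t\geq\beta_{n-1}$ with $B_t\in s(\cP\cup\{0\})$, and put $y_n=T(s^{-1}(B_{\alpha_n}))$. Let $\beta_n$ be the first time $t\geq\alpha_n$ with $B_t=s(y_n)$.

Take $b\in\cP$ with $b\geq x$. By induction, $B\leq s(b)$ on each $[\beta_{n-1},\alpha_n]$. Within $[0,b]$, the sets $\cP$ and $\{\Delta=0\}$ are a positive distance apart. Since $B$ is continuous and $\zeta<\infty$, the construction reaches $\zeta$ after finitely many steps.

We claim that the deleted set is $\bigcup_n[\alpha_n,\beta_n)$. A time $t\in[\alpha_n,\beta_n)$ satisfies (\ref{del}) with $u=\alpha_n$. Conversely, assume (\ref{del}). Since $B_u\in s(\cP)$, we have $u\in[\alpha_n,\beta_n)$ for some $n$, and so $z>y_n$. As $\Delta(y_n)=0$, this gives $T(z)\geq y_n$. Hence $B>s(y_n)$ on all of $[\alpha_n,t]$, that is, $t<\beta_n$.

Thus $\cA=\bigcup_n[\beta_{n-1},\alpha_n)$. Use the strong Markov property and the representation of a diffusion as a time-changed Brownian motion \cite{IM}. The $n$th piece of $s^{-1}(B)$, run with the clock $U$, is the uncontrolled surplus started at $y_{n-1}$ (at $x$ if $n=1$) and stopped on reaching $\cP\cup\{0\}$. This proves (a).

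By Theorem 3.1, if (\ref{del}) holds for $(\cP_1,T_1)$ then it holds for $(\cP_2,T_2)$. This proves (b). The time spent in a Borel set is the integral over $\cA$ of a nonnegative function of $B$ that does not depend on the problem, so the last statements follow.

\medskip
The examples of Section 4 need two more lemmas. Let $r$ satisfy (\ref{r}) and be positive somewhere. For a continuous, strictly increasing $g$ put
$$c(g)=\sup_{0\leq y<b}\frac{r(b-y)}{g(b)-g(y)},$$
and let $Z(g)$ be the set of pairs $(y,b)$ that attain the supremum. As in \cite{BP12}, a canonical solution is a solution of $Lg=0$ with $g(0)=0<g'(0)$. The argument for part (a) below is well known, see \cite{P07,Lo}.

\begin{lemma}
\begin{itemize}
\item[(a)] Let $g$ be a canonical solution and $(y_0,b_0)\in Z(g)$. Then $V\leq c(g)g$, with equality on $[0,b_0]$. For $x\leq b_0$, the dividend $x-y$ is optimal at $x$ if and only if $(y,x)\in Z(g)$.
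\item[(b)] Suppose that $Z(G)$ contains a pair with $b\leq R$, and that $c(G)S>\sup r'$. Let $g\to G$ uniformly on $[0,R]$, with $g'\geq S$ on $[R,\infty)$. Then $c(g)\to c(G)$, and $Z(g)$ is eventually nonempty and contained in any given neighbourhood of $Z(G)$.
\end{itemize}
\end{lemma}

{\sl Proof.} (a) The proof of Lemma A.1 applies to $u=c(g)g$ and gives $V\leq u$. The simple barrier strategy that pays from $b_0$ down to $y_0$ has the value $u$ on $[0,b_0]$. The last statement follows.

(b) The pairs with $b\leq R$ and $r(b-y)\geq0$ form a compact set away from the diagonal, on which the ratio converges uniformly. Let $c$ be its maximum on that set, so that $c\to c(G)$. Eventually, $c\,(g(b)-g(y))-r(b-y)$ is nonnegative at $b=\max\{R,y\}$ and strictly increasing in $b$ from there on. So pairs with $b>R$ have a ratio below $c$.

\begin{lemma}
Let $G_1,G_2$ be continuous and piecewise linear, with $G_i(0)=0$, positive slopes, and finitely many corners, all in $(0,R)$. Assume that $G_2'/G_1'$ is nondecreasing. Then there are diffusions satisfying A1 and rates $\lambda_1<\lambda_2$ with canonical solutions $g_1,g_2$ such that $g_i$ is as close to $G_i$ on $[0,R]$ as we wish, and $g_i'\geq G_i'(R)$ on $[R,\infty)$.
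\end{lemma}

{\sl Proof.} On $[0,R]$, obtain a smooth $g_1$ with $g_1'>0$ by rounding the corners of $G_1$. Smooth the jumps of $G_2'/G_1'$ monotonically, add a small positive multiple of $x^2$, and call the result $\theta$. Then $\theta'(x)/x$ is smooth and positive on $[0,R]$. Put $g_2(x)=\int_0^x\theta g_1'$, choose rates with $\lambda_2\theta(0)>\lambda_1\theta(R)$, and define
$$\frac{\sigma^2}{2}=\frac{\lambda_2g_2-\lambda_1\theta g_1}{\theta'g_1'},\qquad\mu=\frac{\lambda_1g_1-\frac12\sigma^2g_1''}{g_1'} .$$
The first numerator vanishes at zero and is at least $(\lambda_2\theta(0)-\lambda_1\theta(R))g_1$. So $\sigma$ is smooth and positive on $[0,R]$. Since $g_2''=\theta'g_1'+\theta g_1''$, we have $\frac12\sigma^2g_i''+\mu g_i'=\lambda_ig_i$ for both $i$.

Keep $\mu$ and $\sigma$ constant beyond $R$, and continue the $g_i$ as solutions. Then $g_i''(R)\geq0$, and $\frac12\sigma^2g_i'''+\mu g_i''=\lambda_ig_i'>0$ on $(R,\infty)$. Hence $g_i$ is convex there.

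\pf{Theorem 4.1} On $(0,\infty)$, $\phi$ is a positive multiple of $\mu(x)-\lambda x$. If $\Gamma$ changes sign $n-1$ times, Theorem 2.1 gives $0<p_1<\dots<p_n$ along which this function makes $n-1$ strict moves in alternating directions. This proves (a).

Under S the function cannot first fall and then rise. So $\Gamma$ cannot show the signs $+,-,+$, and (b) holds with $J$ the convex hull of $\{\Gamma>0\}$.

For (c), let $G$ have the slopes $2,10,1,10$ on $[0,10]$, $[10,11]$, $[11,12]$ and $[12,\infty)$. By minimizing $\int_y^b(cG'-1)$ one finds
$$c(G)=\tfrac34,\ \ Z(G)=\{(11,12)\}\ \mbox{ for }K=\tfrac14,\qquad c(G)=\tfrac25,\ \ Z(G)=\{(0,10)\}\ \mbox{ for }K=2 .$$
Apply Lemma A.5 with $G_1=G_2=G$, and use the rate $\lambda_1$. By Lemma A.4, some $x$ close to $10$ lies in $\cP$ for $K=2$ but not for $K=1/4$. Since $V$ is strictly increasing, every optimal dividend exceeds $K$. So $x\notin\cP$ for $K=11$.

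\pf{Theorem 4.2} Take $0<\gamma<\xi_0/3$ so small that $r>0$ and $r''\neq0$ on $H=[\xi_0-3\gamma,\xi_0+2\gamma]$. Let $\ell$ be the chord of $r$ over $H$ if $r''>0$, and the tangent at $\xi_0$ if $r''<0$. In both cases $\ell\geq r$ on $H$. Let $S_1$ be the slope of $\ell$, and put $S_0=\ell(\xi_0-3\gamma)/(\xi_0-3\gamma)$. By (\ref{r}), $0<S_0<S_1$ for small $\gamma$. Fix $S_2>\sup r'$. Let $G(0)=0$ and
$$G'=\begin{cases}S_1&\mbox{on }(0,3\gamma)\cup(\xi_0,\xi_0+2\gamma),\\ S_0&\mbox{on }(3\gamma,\xi_0),\\ S_2&\mbox{on }(\xi_0+2\gamma,\infty).\end{cases}$$

We first determine $Z(G)$. Let $b\leq\xi_0+2\gamma$ and $\xi=b-y$. If $\xi<\xi_0-3\gamma$, then $G(b)-G(y)\geq S_0\xi>r(\xi)$ by (\ref{r}). If $\xi\in H$, then
$$G(b)-G(y)\geq S_1\xi-(S_1-S_0)(\xi_0-3\gamma)=\ell(\xi)\geq r(\xi),$$
and the first inequality is an equality exactly when $[y,b]\supset[3\gamma,\xi_0]$. Beyond $\xi_0+2\gamma$, the difference $G(b)-G(y)-r(b-y)$ is strictly increasing in $b$. Hence $c(G)=1$ and
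$$Z(G)=\begin{cases}\{(3\gamma,\xi_0),\,(0,\xi_0+2\gamma)\}&\mbox{if }r''>0,\\ \{(t,\xi_0+t):0\leq t\leq2\gamma\}&\mbox{if }r''<0.\end{cases}$$

For small $\eps>0$ put
$$G_1(x)=G(x)+\eps\min\{x,2\gamma\},\qquad G_2(x)=G(x)-\eps\min\{x,\gamma\}.$$
Then $G_2'/G_1'$ is nondecreasing. We have $c(G_1)=1$, and $Z(G_1)$ consists of the single pair in $Z(G)$ with $y\geq2\gamma$. The pair in $Z(G)$ with $y=0$ shows that $c(G_2)>1$, so all pairs in $Z(G_2)$ have $y<\gamma$. By Lemma A.4(b), $c(G_2)\to1$ and $Z(G_2)$ approaches $Z(G)$ as $\eps\to0$. In each case below we first fix $\eps$. We then take $g_1,g_2$ from Lemma A.5, sufficiently close to $G_1,G_2$, and apply Lemma A.4. In particular A2 holds at both rates.

{\sl The case $r''>0$.} Fix $\eps$ so that all pairs in $Z(G_2)$ have $b>\xi_0+\gamma$. At the rate $\lambda_1$, a dividend is optimal at some $x$ close to $\xi_0$. At the rate $\lambda_2$, no dividend is optimal anywhere in $[0,\xi_0+\gamma]$.

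{\sl The case $r''<0$.} Let $x_0=\xi_0+2\gamma$ and $\Theta(y)=c(G_2)G_2(y)+r(x_0-y)$ on $[0,x_0]$. For $\eps=0$ the only maximizer of $\Theta$ is $2\gamma$. Fix $\eps$ so that all maximizers lie in $(\gamma,3\gamma)$ and all pairs in $Z(G_2)$ have $b>3\gamma$. On $(\gamma,2\gamma]$,
$$\Theta'(y)=c(G_2)S_1-r'(x_0-y)>S_1-r'(\xi_0)=0 .$$
So for some $\gamma'>0$ all maximizers lie in $(2\gamma+\gamma',3\gamma)$.

At the rate $\lambda_1$, a dividend is optimal at some $x$ close to $x_0$, and each optimal one leads to a level below $2\gamma+\gamma'$. All maximizers of $c(g_2)g_2(y)+r(x-y)$ on $[0,x]$ still lie in $(2\gamma+\gamma',3\gamma)$. Paying down to one of them and then following the simple barrier strategy shows that $V_2(x)$ is at least the maximum of this function. Since $V_2\leq c(g_2)g_2$, any dividend that is optimal at $x$ for $\lambda_2$ must lead to a maximizer. It is therefore strictly smaller than each optimal dividend for $\lambda_1$.

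\pf{Theorem 5.1} We start with an observation that is valid for $V$, and for $V^b$ with $\Delta^+$ taken over $y\leq b$:
\begin{equation}
\begin{array}{l}
\mbox{if $\Delta^-(z)>\Delta^+(z)$, then all targets of points $p\leq z$ are at most $z$;}\\
\mbox{if $\Delta^+(z)>\Delta^-(z)$, then all targets of points $q\geq z$ are at least $z$.}
\end{array}\label{sep}
\end{equation}
For the first line, let $y$ be a target of $z$ and let $t>z$. By (\ref{tri}),
$$V(t)+\rho(p,t)=V(t)+\rho(z,t)+\rho(p,z)<V(y)+\rho(z,y)+\rho(p,z)\leq V(y)+\rho(p,y).$$
So $t$ is not a target of $p$. The second line is symmetric. This comparison of moves in opposite directions is where the common constant cost matters.

We cannot have $\Delta^-(x)=\Delta^+(x)=K$. For $x>0$ the slope of $V$ would be both $k$ and $\kappa$, while $\Delta^-(0)=0$. If $\Delta^-(b)=K$, it follows from (\ref{sep}) that $V$ solves $(Q_b)$ on $[0,b]$. With Lemma A.2(a), this proves the statements preceding the theorem.

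As in the proof of Theorem 3.1, we may assume that the problems have a common rate $\lambda$ and that $\phi=f_1-f_2$ is nonnegative and nondecreasing. We show that
\begin{align}
\Delta_1^-(z)>\Delta_1^+(z)\quad&\Longrightarrow\quad\Delta_1^-(z)\leq\Delta_2^-(z),\label{c1}\\
\Delta_2^+(z)>\Delta_2^-(z)\quad&\Longrightarrow\quad\Delta_2^+(z)\leq\Delta_1^+(z).\label{c2}
\end{align}
The hypotheses are strict inequalities, so it is enough to prove this for $V_1^b,V_2^b$ and let $b\to\infty$.

Put $D=V_1^b-V_2^b$. Passing from an action point of problem 1 to one of its targets does not decrease $D$. Doing so in problem 2 does not increase $D$. By (\ref{min}) and the boundary conditions:
\begin{itemize}
\item[(i)] If $p$ is a local maximum of $D$ and not an action point of problem 1, then $\lambda D(p)\leq\phi(p)$. For $p=0$ this holds because $V_1^b(0)=0\leq V_2^b(0)$.
\item[(ii)] If $q>0$ is a local minimum of $D$ and not an action point of problem 2, then $\phi(q)\leq\lambda D(q)$.
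\end{itemize}
Since $\phi$ is nondecreasing, there can be no such points with $p<q$ and $D(p)>D(q)$.

Suppose that (\ref{c1}) fails at $z$, and apply Lemma A.3 to $w_i=(V_i^b-kx)/K$. It gives $a<z$ with $D<D(a)$ on $(a,z]$, and a minimizer $q>a$ of $D$ on $[a,b]$ with $\Delta_2^-(q)<K$. If $\Delta_2^+(q)=K$, replace $q$ by its target, which is again a minimizer. Then $q$ is as in (ii). Let $p$ maximize $D$ on $[0,z]$. If $p$ is an action point of problem 1, replace it by its target, which by (\ref{sep}) is again a maximizer. Then $p\leq a$ and $p$ is as in (i). Now $p<q$ and $D(p)\geq D(a)>D(q)$, a contradiction.

Suppose that (\ref{c2}) fails at $z$. Apply Lemma A.3 to $(V_2^b-\kappa x)/K$ and $(V_1^b-\kappa x)/K$, in this order and read from right to left. It gives $a>z$ with $D>D(a)$ on $[z,a)$, and a maximizer $p<a$ of $D$ on $[0,a]$ with $\Delta_1^+(p)<K$. After passing to a target if $\Delta_1^-(p)=K$, $p$ is as in (i). Let $q$ minimize $D$ on $[z,b]$. By (\ref{sep}) we may assume that it is not an action point of problem 2. Then $q\geq a$ and $q$ is as in (ii). Again $p<q$ and $D(p)>D(a)\geq D(q)$, a contradiction.

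Finally, suppose that $Y_1(x)<x$. Then $\Delta_2^-(x)=K$ by (\ref{c1}), so $Y_2(x)<x$. Assume that $z=Y_2(x)$ exceeds $y=Y_1(x)$. No point $t\geq z$ is a target of $x$ in problem 1, so by (\ref{tri}),
$$V_1(t)+\rho(z,t)\leq V_1(t)+\rho(x,t)-\rho(x,z)<V_1(y)+\rho(x,y)-\rho(x,z)=V_1(y)+\rho(z,y).$$
By A2$'$ the supremum over $t$ is attained, and so $\Delta_1^-(z)>\Delta_1^+(z)\geq0=\Delta_2^-(z)$. This contradicts (\ref{c1}). Hence $Y_1(x)\geq Y_2(x)$. The case $Y_2(x)>x$ is symmetric, with (\ref{c2}) in place of (\ref{c1}). In the remaining case $Y_1(x)\geq x\geq Y_2(x)$.

\end{document}
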